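# Recovering Reciprocal Networks from Grouped Data: Sample Complexity of the Symmetric Hub Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hub model, a group is assembled by one of its members, whose identity is not recorded, and the aim is to infer the underlying network. The undirected model is known to be identifiable, but the proof uses groups of size one and two, which can be exponentially rare. This paper proves polynomial sample-size bounds with an unknown hub set, which may contain all $n$ nodes.

We assume that ties are reciprocal, that each hub has probability at least $1/N$, and that any hubless groups have a known constant attendance rate. Tie strengths lie in fixed, known, disjoint closed subintervals of $[0,1)$, and no large clique of hubs has all its ties in one interval of positive length. This covers every topology when the strengths take finitely many known values. It also covers real-valued strengths, separated from the background rate and from one, when the hubs have bounded clique number.

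Under these assumptions, $O(N^{2+\varepsilon}\log n)$ groups determine the hub set and the interval of every tie, for each $\varepsilon>0$. Order $N^2\log n$ is necessary when $n\ge N$, there are at least two intervals, and one is a single positive value. The marginal maximum likelihood estimator over this class also succeeds with polynomially many groups. Without reciprocity, selecting the hub set can require exponentially many groups. For unweighted networks we give a polynomial-time algorithm.

## 1 INTRODUCTION

Most statistical methods for networks start from an observed adjacency matrix. In studies of human and animal societies, however, the investigator often sees only who was present together, as in a flock or on a list of co-sponsors. Such observations are called *grouped data*, and the network has to be inferred from them.

Zhao and Weko (2019) introduced the *hub model* for this problem. An unobserved hub $i$ initiates each group, and every other node $j$ joins independently with probability $A_{ij}$. They proved that a symmetric matrix $A$ with off-diagonal entries below one is identifiable, by expressing $A_{ij}$ through the probabilities of the groups $\{i\}$, $\{j\}$ and $\{i,j\}$. They also noted that this formula gives an inefficient estimator, because small groups are seldom seen. In a dense network these three groups have exponentially small probability. Their theorem therefore does not say whether a moderate sample can reveal the network.

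He et al. (2024) proved consistency for an asymmetric version of the model and added a *null component* for hubless groups. Their theory takes the hub set as known. It requires each hub to have many followers who prefer it to all other hubs, and it requires weak ties among hubs. These conditions allow the hubs of most groups to be identified, and estimation of $A$ follows. They left open the consistency of hub set selection and of the marginal maximum likelihood estimator (MLE).

General results on Bernoulli mixtures do not settle these questions. Such mixtures need not be identifiable (Gyllenberg et al., 1994), and generic identifiability (Allman et al., 2009) gives no uniform sample size. The identification bound of Gordon et al. (2024) assumes separated coordinates and is exponential in the number of components. The closest work is on *noisy population recovery* (Lovett and Zhang, 2015; De et al., 2016), where each coordinate has two possible means and polynomial bounds are known. With three or more possible means, distinct mixtures can have the same law, so a further idea is needed.

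This paper has three aims. The first is to determine how many groups are needed to recover a reciprocal network. Under the assumptions of Section 2.1, we prove an upper bound of order $N^{2+\varepsilon}\log n$, where $1/N$ is a lower bound on the hub probabilities. If some positive strength is an isolated permitted value, we prove a lower bound of order $N^2\log n$ for $n\ge N$. With observed hubs, order $N\log n$ is enough in that range. Hiding the hubs thus squares the dependence on $N$, up to a factor $N^{o(1)}$. The upper bound needs no followers, no bound on degrees and no separation between rows. It applies even when the hub of a typical group cannot be identified.

The second aim is to treat hub set selection and the marginal MLE. We show that the MLE over our class selects the hub set from all $n$ nodes with polynomially many groups. We also show that reciprocity is essential, since the same task can require exponentially many groups for directed networks with two tie strengths.

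The third aim is computational. We give a polynomial-time algorithm for all unweighted reciprocal networks.

Our proofs use two earlier ideas. One is the singleton–doubleton identity of Zhao and Weko (2019). The other, from Lovett and Zhang (2015) and De et al. (2016), is to discard distant mixture components with a filter and cancel nearby ones with a polynomial. The new steps are a structural consequence of reciprocity (Lemma 1), a choice of where to compare two models (Lemma S2), and a cancelling polynomial of sublinear degree (Lemma S3).

## 2 HUB MODEL WITH RECIPROCAL TIES

### 2.1 Model setup

Let $V=\{1,\dots,n\}$, $n\ge2$. We identify a group $G\subset V$ with its indicator vector. For $y\in[0,1]^n$, let $P_y$ be the law under which the $G_j$ are independent Bernoulli variables with means $y_j$.

A parameter $\theta=(V_0,\rho,A)$ consists of a hub set $V_0\subset V$, a probability vector $\rho$ on $V_0\cup\{0\}$, and rows $A_i=(A_{ij})_{j\in V}$ for $i\in V_0$, with $A_{ii}=1$. The null row is $A_0=(\pi,\dots,\pi)$. We observe $T$ independent groups from
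$$
P_\theta=\sum_{i\in V_0\cup\{0\}}\rho_iP_{A_i}.
$$
The hub set is unknown and may equal $V$. The weight $\rho_0$ is unknown and may be zero.

Fix finitely many disjoint closed intervals in $[0,1)$, called *bands*. A band consisting of one point is a *level*, and the other bands are *wide*. The background rate $\pi$ is a level. Fix also an integer $\omega\ge3$. For an integer $N\ge2$, let $\Theta(n,N)$ be the set of parameters satisfying the following assumptions.

- $H_1$: $\rho_i\ge1/N$ for all $i\in V_0$.
- $H_2$: $A_{ij}=A_{ji}$ for all $i,j\in V_0$.
- $H_3$: Every $A_{ij}$ with $j\ne i$ lies in a band.
- $H_4$: No $\omega$ hubs have all their pairwise ties in the same wide band.

The bands, $\pi$, $\omega$ and $N$ are known. Constants $c,C>0$ may change from line to line and depend only on the bands, $\omega$, and $\varepsilon$ where it appears.

Two cases are of particular interest.

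1. *Finitely many strengths.* If all bands are levels, $H_4$ is void and every topology is allowed. Two levels give unweighted networks.
2. *Real-valued strengths.* Take the bands $\{\pi\}$ and $[\pi+\beta,1-\beta]$, and call a tie in the second band an edge. Edge strengths are then arbitrary in that interval, and $H_4$ only excludes cliques of $\omega$ hubs.

### 2.2 Quantitative identifiability

**Definition 1.** Let $0<\delta\le1$. Two parameters are *$\delta$-apart* if their hub sets differ, or if some corresponding entries $A_{ij},A'_{ij}$ lie in different bands or differ by at least $\delta$.

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ such that, for all $n,N,\delta$ and all $\theta,\theta'\in\Theta(n,N)$ that are $\delta$-apart,*
$$
\mathrm{TV}(P_\theta,P_{\theta'})\ge c\,(\delta/N)^{1+\varepsilon}.
$$

The bound does not depend on $n$ or on the sizes of the groups. Changing one row changes the law by at most the probability of that hub, so the exponent of $N$ cannot be smaller than one.

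Reciprocity enters through the next lemma. The *type* of an entry is its band, or $\{1\}$ if the entry equals one. Let $d(y,z)$ be the number of coordinates at which $y$ and $z$ have different types. Call a vector *admissible* if its entries lie in bands, except possibly for one entry equal to one. Put $\kappa=\omega+2$.

**Lemma 1.** *Let $\theta\in\Theta(n,N)$, let $y$ be admissible, and let $R\ge1$ be an integer. If $I\subset V_0$ and $d(A_i,y)\le R$ for all $i\in I$, then there is a level $\tau$ such that $y_i=\tau$ for all but $\kappa R$ nodes $i\in I$.*

Take $y=A_j$ and use symmetry. Among the hubs whose rows resemble row $j$, all but $O(R)$ attract node $j$ with exactly the same probability $\tau$. Multiplying a statistic by $G_j-\tau$ removes all of these hubs from its expectation, however many there are. The proof of Theorem 1 removes the remaining hubs as well, which leaves a comparison on at most five nodes. All proofs are in the Supplementary Materials.

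### 2.3 Consistency and hub set selection

**Theorem 2.** *For every $\varepsilon>0$ there is $C$ with the following property. For all $n,N,\delta$ and*
$$
T\ge C\,(N/\delta)^{2+\varepsilon}\log n,
$$
*there is a randomized estimator such that, for every $\theta\in\Theta(n,N)$, with probability at least $1-1/n$:*

1. *$\hat V_0=V_0$;*
2. *every $\hat A_{ij}$ has the same type as $A_{ij}$;*
3. *$\max_{i\in V_0,\,j\in V}|\hat A_{ij}-A_{ij}|<\delta$.*

With $\delta=1$, the theorem gives exact recovery of $A$ in the first case of Section 2.1, and of the edge set in the second. The estimator minimizes a distance between empirical and model expectations and is not computationally efficient. The likelihood gives the same conclusion at a larger polynomial sample size.

**Theorem 3.** *For every $\varepsilon>0$ there is $C$ such that, if $T\ge CnN(N/\delta)^{2+\varepsilon}\log n$, then every maximizer of the marginal likelihood $\prod_{t=1}^TP_{\theta'}(G^{(t)})$ over $\theta'\in\Theta(n,N)$ satisfies the conclusion of Theorem 2.*

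Every node is a candidate hub here, and both $n$ and $|V_0|$ may grow. Selection results from the constraint $H_1$. We do not analyze the logarithmic penalty proposed by He et al. (2024).

## 3 LOWER BOUNDS

The exponent of $N$ in Theorem 2 is optimal whenever a positive level is available.

**Theorem 4.** *Suppose that there are at least two bands and that one is a level $t>0$. If $n\ge\max(N,20)$ and $T\le cN^2\log n$, then every estimator misidentifies the type of some entry of $A$ with probability at least $1/2$, for some $\theta\in\Theta(n,N)$.*

Thus, in the setting of Theorem 4, the minimax sample size for recovering the hub set and all types is $N^{2+o(1)}\log n$. The next result shows that Theorem 2 fails if $H_2$ or $H_4$ is dropped.

**Theorem 5.**

1. *Let the bands be two levels $\pi<p$. For $m\ge1$, $n=2m+1$ and $N=4m+1$, there are parameters satisfying $H_1$, $H_3$ and $H_4$, with $\rho_0=0$ and different hub sets, whose laws are at total variation distance at most $Ce^{-cN}$.*
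2. *Suppose there is a wide band. For all large $n=N$, there are parameters satisfying $H_1$–$H_3$, with different hub sets, whose laws have $\chi^2$-divergence at most $CN^{-3}$.*

Hub set selection therefore needs $e^{\Omega(N)}$ groups without $H_2$, and at least order $N^3$ groups without $H_4$. The first conclusion is not a failure of identifiability. When $\rho_0=0$, node $i$ is a hub exactly when the group $\{i\}$ has positive probability.

## 4 A POLYNOMIAL-TIME ALGORITHM FOR UNWEIGHTED NETWORKS

Suppose the bands are two levels $\pi<p$. If $\pi=0$ and $p=1$ were allowed, the groups would be the unlabeled closed neighborhoods of a graph. Deciding whether a given set system arises in this way is NP-complete (Lalonde, 1981). For fixed $p<1$, reconstruction is tractable.

**Theorem 6.** *Let the bands be fixed levels $0\le\pi<p<1$. There is a randomized algorithm that recovers $V_0$ and $A$ with probability at least $1-1/n$, for every $\theta\in\Theta(n,N)$, using $(nN)^C$ groups and time.*

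The exponent depends on $\pi$ and $p$. The proof writes the hub model as a signed population recovery problem and applies the theorem of De et al. (2016). Reciprocity prevents the positive and negative terms from hiding one another.

## 5 SUMMARY AND DISCUSSION

Under $H_1$–$H_4$, a reciprocal network and its hub set can be recovered from nearly $N^2\log n$ groups, without first identifying who assembled each group. The exponent is optimal in the setting of Theorem 4. For directed networks, even the hub set can require exponentially many groups.

Our assumptions and those of He et al. (2024) do not imply each other. They allow asymmetric ties, an unknown null row and strengths tending to zero, whereas we fix the bands and the background rate. Our constants come from Ramsey's theorem and are very large, so the results describe rates and do not give practical sample sizes.

We have not shown that polynomially many groups suffice for all symmetric real-valued matrices. Theorem 5 shows that the exponent would have to be at least three. It is also open whether the factor $N^\varepsilon$ can be removed, and whether an efficient algorithm attains the rate of Theorem 2.

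# Supplementary Materials

## A Proofs in Section 2.2

**Normalization.** Add each absent node to each group independently with probability $1/2$. This replaces every row $y$ by $(1+y)/2$, transforms the bands accordingly, and cannot increase total variation. For Theorems 1 and 2 we may therefore assume that, for a constant $\gamma>0$, all bands lie in $[1/2,1-\gamma]$ and are at distance at least $\gamma$ from each other.

At the cost of constants, we may also assume that $\delta\le\gamma$ and $\varepsilon<1$. Since $\Theta(n,N)$ increases with $N$, we may assume that $M=N/\delta$ exceeds any given constant. Set
$$
r_0=\lceil32\gamma^{-2}\log M\rceil,\qquad r=\lceil32r_0/\gamma\rceil,\qquad R=3r.
$$

**Proof of Lemma 1.** Assume $I$ is nonempty. Suppose $y_i$ and $y_k$ have different types, where $i,k\in I$. Since $A_{ik}=A_{ki}$, either $A_{ik}$ differs in type from $y_k$, or $A_{ki}$ differs in type from $y_i$. There are therefore at most $R|I|$ such unordered pairs, and some node belongs to at most $2R$ of them. Hence $y$ has a single type on a set $I_1\subset I$ with $|I\setminus I_1|\le2R$.

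If this type is a level, we are done. If it is $\{1\}$, then $|I_1|=1$. If it is a wide band $B$, then each $k\in I_1$ has $A_{kl}\in B$ for all but $R$ nodes $l\in I_1$, and $l=k$ is one of the exceptions. Greedy selection gives at least $|I_1|/R$ hubs with all pairwise ties in $B$, so $|I_1|\le\omega R$ by $H_4$. In the last two cases $|I|\le\kappa R$, and any level will do. ∎

**Lemma S1.** *Let $\theta\in\Theta(n,N)$. One can assign a level $\tau(A_j)$ to each hub row so that the following holds. Say that $z$* disturbs *$A_j$ if $d(z,A_j)\le R$ and $z_j\ne\tau(A_j)$. Then:*

1. *the null row disturbs no hub row;*
2. *each $A_j$ is disturbed by at most $2\kappa R$ hub rows of $\theta$;*
3. *each admissible vector disturbs at most $4\kappa R$ hub rows of $\theta$.*

*Proof.* Let $I_j=\{i\in V_0:d(A_i,A_j)\le2R\}$. If $d(A_j,A_0)\le R$, put $\tau(A_j)=\pi$. Otherwise take the level given by Lemma 1 for $y=A_j$, $I=I_j$ and radius $2R$. In both cases,
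$$
A_{ij}=A_{ji}=\tau(A_j)\quad\text{for all but }2\kappa R\text{ nodes }i\in I_j. \tag{1}
$$
This proves the first two claims.

For the third, let $z$ be admissible and $I=\{j\in V_0:d(A_j,z)\le R\}$. We may assume $|I|>4\kappa R$. By Lemma 1, $z_i$ equals a level $\tau$ for all but $\kappa R$ nodes of $I$.

Fix $j\in I$, so that $I\subset I_j$. Since $2\kappa R+R+\kappa R<|I|$, some $i\in I$ satisfies three conditions: $A_{ji}=\tau(A_j)$, the entries $A_{ji}$ and $z_i$ have the same type, and $z_i=\tau$. Thus $\tau(A_j)=\tau$ for every $j\in I$, and $z$ disturbs at most $\kappa R$ rows. ∎

Now fix $\theta,\theta'\in\Theta(n,N)$ that are $\delta$-apart. We consider the hub rows of both models together and call $j$ the *owner* of $A_j$ and $A'_j$. Given a hub row $y$, called the *center*, we use the following terms.

- A row $z$ is *near* if $d(y,z)\le r$, and *far* otherwise.
- A node is *absent* if it owns no near row.
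- A node $u$ is *flat with level $\tau_u$* if all but $C_1r$ near hub rows have $u$-th entry $\tau_u$, and $\tau_u=\pi$ in case the null row is near.

**Lemma S2.** *For a suitable constant $C_1$, there are a center $y$, owned by a flat node $j$, and a set $U\ni j$ of one of the following forms.*

- **(I)** *$U=\{j\}$, and $j$ is a hub in only one model.*
- **(II)** *$U=\{j,k\}$, where $j$ is a hub in both models, $|A_{jk}-A'_{jk}|\ge\delta$, and $k$ is flat or absent.*
- **(III)** *$U=\{j_1,j_2,j_3,j_4,k\}$ with $j_1=j$. The four nodes $j_a$ are hubs in both models and are flat with a common level. All ties among them, in both models, equal one level $t$. The entries $A_{j_ak}$ lie in one band, and the entries $A'_{j_ak}$ lie in a different band.*

*Proof.* Apply Lemma S1 to each model, and let $K$ be a large constant. Call a hub row *quiet* if at most $(4+4K)\kappa R$ hub rows of the two models disturb it. Put $C_1=12(1+K)\kappa$. Since $R=3r$, the owner of a quiet row $x$ is flat, with level $\tau(x)$, for every center within distance $2r$ of $x$.

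Call a hub row *matched* if its owner $j$ is a hub in both models and $d(A_j,A'_j)=0$. Whether one row disturbs another depends only on the types of its entries. Each row is therefore disturbed by at most $2\kappa R$ rows of its own model, and by at most $2\kappa R$ matched rows of the other model.

If all rows are matched, all are quiet. Some pair satisfies $|A_{jk}-A'_{jk}|\ge\delta$, and (II) holds with $y=A_j$.

Suppose instead that there are $m\ge1$ unmatched rows. By the third part of Lemma S1, each disturbs at most $4\kappa R$ rows of the other model. A row that is not quiet is disturbed by more than $4K\kappa R$ unmatched rows of the other model. Hence fewer than $m/K$ unmatched rows fail to be quiet.

Let $x$ be a quiet unmatched row with owner $j$, and take $x$ as the center. If $j$ is a hub in only one model, (I) holds. Otherwise choose $k$ such that $A_{jk}$ and $A'_{jk}$ lie in different bands. If $k$ is absent or owns a quiet near row, (II) holds. In the remaining case, $k$ owns a row $F(x)$ that is not quiet and is within distance $r$ of $x$. This row is unmatched, since otherwise $H_2$ would put $A_{jk}$ and $A'_{jk}$ in the same band.

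We may assume that the remaining case occurs for every $x$. Then $F$ maps more than $(1-1/K)m$ rows to fewer than $m/K$ rows. Some row, with owner $k$ say, has preimages with at least $(K-1)/2$ distinct owners. Choose one preimage $x_j$ for each such owner $j$.

Color $j$ by $\tau(x_j)$ and by the bands of $A_{jk}$ and $A'_{jk}$. Color a pair $\{j,j'\}$ by the bands of $A_{jj'}$ and $A'_{jj'}$. For large $K$, Ramsey's theorem gives $\omega+1\ge4$ nodes $j_1,j_2,\dots$ on which both colorings are constant. By $H_4$, the two bands in the pair color are levels $t$ and $t'$.

Take $y=x_{j_1}$. Since $d(x_{j_a},y)\le2r$, every $j_a$ is flat. If $t\ne t'$, then (II) holds with $U=\{j_1,j_2\}$. If $t=t'$, then (III) holds. ∎

For a row $z$, write $b_l(z)=(1-z_l)/z_l$. This is zero at the owner of $z$ and lies in $[\gamma,1]$ elsewhere.

**Lemma S3.** *Let $|U|\le5$, and let $J\subset V\setminus U$ consist of nodes that are hubs in at least one model. For every sufficiently large integer $s$, there is a constant $m(s)$ with the following property. For each $X\subset J$ there is a multilinear polynomial $\varphi_X$ in the variables $(b_l)_{l\in X}$ such that:*

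1. *$\varphi_X(b(z))=0$ for every row $z$ owned by a node of $X$;*
2. *$\varphi_X(b(z))\ge1$ for every row $z$ owned by a node of $U$;*
3. *the degree is at most $h=C|J|/s+m(s)$, and the coefficients are bounded in absolute value by $C^{|J|/s}\gamma^{-m(s)}$.*

*Here $C$ does not depend on $s$. Given $J$ and $s$, the whole family $(\varphi_X)$ can be specified by $O_s(|J|^2)$ bits.*

*Proof.* Map the bands into $[\gamma,1]$ by $u\mapsto(1-u)/u$, and let $\Lambda$ be the set of images of levels. Hermite interpolation gives a polynomial $q$ with
$$
q(0)=0,\qquad q(b)=0,\quad q'(b)=1/b\quad(b\in\Lambda).
$$
Adding a large multiple of $b\prod_{v\in\Lambda}(b-v)^2$ preserves these conditions and makes $q$ nonnegative on the images of the wide bands. Write $q(b)=\sum_{i=1}^{\ell}q_ib^i$.

For $s>\max(\ell,\omega)$ and a set $H$ of $s$ nodes, define
$$
\psi_H=2+2s\sum_{i=1}^{\ell}q_i\binom si^{-1}e_i\big((b_l)_{l\in H}\big),
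$$
where $e_i$ is the $i$-th elementary symmetric polynomial. Since $\binom si\ge s$, the coefficients of $\psi_H$ are bounded independently of $s$.

If one variable is zero and all the others equal $b\in\Lambda$, then $e_i=\binom si(1-i/s)b^i$, and
$$
\psi_H=2+2sq(b)-2bq'(b)=0. \tag{2}
$$
If all variables equal a point $b$ in the image of a band, then $\psi_H=2+2sq(b)\ge2$. By uniform continuity, there is $\eta=\eta(s)>0$ such that $\psi_H\ge1$ whenever all variables are within $\eta$ of such a point.

Color each $l\in J$ by two pieces of information. The first is the set of models in which $l$ is a hub. The second records, for each of the at most ten rows $z$ owned by $U$, the cell containing $b_l(z)$ in a grid of mesh $\eta$. Color each pair of nodes by the band of their tie in each model in which both are hubs.

By Ramsey's theorem, any $m(s)$ nodes contain an $s$-set on which both colorings are constant. Using a fixed rule, remove such sets from $X$ until a remainder $X^*$ of fewer than $m(s)$ nodes is left. Put
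$$
\varphi_X=\prod_H\psi_H\prod_{l\in X^*}\frac{b_l}{\gamma}.
$$

The factors use disjoint variables, which gives the third claim. Each factor is at least one on the rows owned by $U$, which gives the second. A row owned by $l\in X^*$ has $b_l=0$. For a row owned by a node of $H$, all nodes of $H$ are hubs of that model, and $H_4$ forces their ties to equal one level. Thus (2) applies, and the first claim follows. Finally, the colorings determine all the polynomials. ∎

**A filter.** The *pattern* of a vector is the list of the types of its entries. For patterns $y,z$ and a set $U$, let $D$ be the set of coordinates outside $U$ at which they differ. For $l\in D$, let $B_l$ be the type of $y_l$. Put $\xi_l=G_l-\max B_l$ if the type of $z_l$ lies above $B_l$, and $\xi_l=\min B_l-G_l$ otherwise. Define
$$
\sigma_{y,z}(G)=\sum_{l\in D}\xi_l,\qquad E(y,z;U)=\{G:\sigma_{y,z}(G)\le\gamma|D|/4\}.
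$$

Under $P_x$, the mean of $\xi_l$ is at most zero if $x_l$ has the type of $y_l$. It is at least $\gamma$ if $x_l$ has the type of $z_l$, and it is always at least $-1$. Hoeffding's inequality therefore gives, for $h\ge0$,
$$
P_x\big(E(y,z;U)^c\big)\le e^{-\gamma^2|D|/8}\qquad\text{if }d(x,y)=0, \tag{3}
$$
$$
P_x\big(\sigma_{y,z}\le\gamma|D|/4+h\big)\le e^{-\gamma^2|D|/8}\qquad\text{if }2d(x,z)+h\le\gamma|D|/2. \tag{4}
$$

**Lemma S4.** *Let $\theta,\theta'\in\Theta(n,N)$ be $\delta$-apart. Let $\mathcal Z$ be a set of at most $2N+2$ patterns such that every row of either model, including the null row, is within distance $r_0$ of a member of $\mathcal Z$. Then there is a function $f$ of one group with*
$$
\|f\|_\infty\le M^\varepsilon,\qquad |\mathbb E_\theta f-\mathbb E_{\theta'}f|\ge c/M.
$$
*The function is determined by $\mathcal Z$, the pattern of one hub row of $\theta$ or $\theta'$, and at most $C\log^2M\log n$ further bits.*

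*Proof.* Take $y$, $j$ and $U$ from Lemma S2. Interchanging the models if necessary, assume $y=A_j$. Let $U_0\subset U$ be the set of nodes that the lemma asserts to be flat, including $k$ in case (II) when it is flat. Let $J$ be the set of nodes outside $U$ that own a near row $z$ with $z_u\ne\tau_u$ for some $u\in U_0$. Then $|J|\le4C_1r$.

*Step 1: isolating $U$.* Put $W=V\setminus U$. Let $\mathcal G$ be the family of sets $X\subset W$ that belong to $E(y,z;U)$ for every $z\in\mathcal Z$ with $d(y,z)>r/2$. Each of these comparisons has $|D|\ge r/2-5\ge r/4$, so the bounds in (3) and (4) are at most $M^{-32}$. In particular, $P_y(G\cap W\in\mathcal G)\ge1/2$.

Write the polynomials of Lemma S3 as $\varphi_X=\sum_{Y\subset X}c_X(Y)\prod_{l\in Y}b_l$, and define
$$
g(G)=\sum_{X\in\mathcal G}\ \sum_{Y\subset X\cap J}c_{X\cap J}(Y)\,1(G\cap W=X\setminus Y).
$$
For a given $G$, the set $Y$ determines $X$. The number of sets $Y\subset J$ with $|Y|\le h$ is at most $s^h(1+1/s)^{|J|}$. Hence
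$$
\log\|g\|_\infty\le Cr\,\frac{\log s}{s}+O_s(1).
$$
Recall that $r$ is of order $\log M$. We can fix $s$ so that, for all large $M$,
$$
\|g\|_\infty\le M^\varepsilon,\qquad h\le\gamma r/16.
$$

For $Y\subset X\subset W$, we have $P_z(G\cap W=X\setminus Y)=P_z(G\cap W=X)\prod_{l\in Y}b_l(z)$. Therefore
$$
\lambda_z:=\mathbb E_zg=\sum_{X\in\mathcal G}P_z(G\cap W=X)\,\varphi_{X\cap J}(b(z)).
$$
These numbers have three properties.

- If $z$ is owned by $i\in J$, then $\lambda_z=0$. Terms with $i\notin X$ have probability zero, and the polynomial vanishes in the other terms.
- If $z$ is owned by a node of $U$, then $\lambda_z\ge0$. Moreover, $\lambda_y\ge1/2$.
- If $z$ is far, then $|\lambda_z|\le M^{-2}$.

To check the last property, choose $z'\in\mathcal Z$ within distance $r_0$ of $z$. Then $d(y,z')>r/2$. If $g(G)\ne0$, then $G\cap W$ differs from a member of $\mathcal G$ in at most $h$ coordinates, so $\sigma_{y,z'}(G)\le\gamma|D|/4+h$. Since $2r_0+h\le\gamma r/8\le\gamma|D|/2$, inequality (4) gives $|\lambda_z|\le M^{\varepsilon-32}$.

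*Step 2: equations on $U$.* For $u\in U_0$ and $S\subset U\setminus\{u\}$, let
$$
f_{u,S}(G)=g(G)\,(G_u-\tau_u)\,1\big(G\cap(U\setminus\{u\})=S\big).
$$
These functions are bounded by $M^\varepsilon$. They are specified by $\mathcal Z$, the pattern of $y$, the choices of $U,J,u,S,\tau_u$, and the colorings in Lemma S3, so they have the required description length. Put
$$
\zeta=M^{-2}+\max_{u,S}|\mathbb E_\theta f_{u,S}-\mathbb E_{\theta'}f_{u,S}|.
$$
It suffices to prove $\zeta\ge c/M$.

The function $g$ depends only on coordinates outside $U$, so expectations under each $P_z$ factorize. A near row that is not owned by $U$ contributes zero to the expectation of $f_{u,S}$: either its owner is in $J$, or its $u$-th entry is $\tau_u$. The latter holds for a near null row. The far rows contribute at most $2M^{-2}$ in total.

Write $a_{uv}=A_{uv}/(1-A_{uv})$ and $o_u=\tau_u/(1-\tau_u)$. If $u\in U$ owns a near row in $\theta$, put
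$$
w_u=\rho_u\lambda_{A_u}\prod_{v\in U\setminus\{u\}}(1-A_{uv}).
$$
Otherwise put $w_u=0$. Define $a'_{uv}$ and $w'_u$ in the same way. All these weights are nonnegative, and $w_j\ge\gamma^4/(2N)$. For $S\subset U$, set
$$
\Delta(S)=\sum_{u\in S}\Big(w_u\prod_{v\in S\setminus\{u\}}a_{uv}-w'_u\prod_{v\in S\setminus\{u\}}a'_{uv}\Big),
$$
omitting terms of weight zero.

The near rows owned by $U$ contribute exactly $(1-\tau_u)\Delta(S\cup\{u\})-\tau_u\Delta(S)$ to $\mathbb E_\theta f_{u,S}-\mathbb E_{\theta'}f_{u,S}$. Thus
$$
\Delta(S\cup\{u\})=o_u\Delta(S)+O(\zeta)\qquad(u\in U_0,\ u\notin S), \tag{5}
$$
with constants depending only on $\gamma$. Since $\Delta(\emptyset)=0$, we obtain $w_u-w'_u=O(\zeta)$ for every $u\in U_0$.

*Step 3: the three cases.* In case (I), $w'_j=0$. Hence $w_j=O(\zeta)$ and $\zeta\ge c/N$.

In case (II), $\Delta(\{k\})=w_k-w'_k=O(\zeta)$, whether $k$ is flat or absent. By (5), $\Delta(\{j,k\})=O(\zeta)$. By reciprocity,
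$$
\Delta(\{j,k\})=(w_j+w_k)a_{jk}-(w'_j+w'_k)a'_{jk}=(w_j+w_k)(a_{jk}-a'_{jk})+O(\zeta).
$$
Since $w_k\ge0$ and $|a_{jk}-a'_{jk}|\ge\delta$, we obtain $\zeta\ge c\delta/N=c/M$.

In case (III), let $o$ be the common value of $o_u$ on $U_0=\{j_1,\dots,j_4\}$. Put $\bar t=t/(1-t)$ and $d_u=w_ua_{uk}-w'_ua'_{uk}$. Iterating (5) gives $\Delta(S\cup\{k\})=o^{|S|}\Delta(\{k\})+O(\zeta)$ for $S\subset U_0$. By reciprocity, this reads
$$
\sum_{u\in S}d_u\bar t^{\,|S|-1}=-w_k\prod_{u\in S}a_{uk}+w'_k\prod_{u\in S}a'_{uk}+\Delta(\{k\})\,o^{|S|}+O(\zeta). \tag{6}
$$

Write the three products on the right as $\prod_{u\in S}v^{(m)}_u$ for $m=2,3,4$. Because $t$ is a level, each vector $v^{(m)}$ is either identically $\bar t$, or at distance at least $\gamma$ from $\bar t$ in every coordinate. Let $H$ consist of $j_1$ and those $j_m$ for which the second alternative holds. Put $x_{j_1}=\bar t$, and $x_{j_m}=v^{(m)}_{j_m}$ for the other members of $H$.

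Multiply (6) by $\prod_{u\in H\setminus S}(-x_u)$ and sum over $S\subset H$. The $m$-th product becomes $\prod_{u\in H}(v^{(m)}_u-x_u)=0$. The left side becomes
$$
\sum_{u\in H}d_u\prod_{v\in H\setminus\{u\}}(\bar t-x_v)=d_{j_1}\prod_{v\in H\setminus\{j_1\}}(\bar t-x_v).
$$
Hence $d_j=O(\zeta)$. Together with $w_j-w'_j=O(\zeta)$, this gives $w_j(a_{jk}-a'_{jk})=O(\zeta)$. The two ties lie in different bands, so $\zeta\ge c/N$. ∎

**Proof of Theorem 1.** By $H_1$, each model has at most $N$ hubs. Apply Lemma S4 with $\mathcal Z$ equal to the set of patterns of all rows, and use $|\mathbb E_\theta f-\mathbb E_{\theta'}f|\le2\|f\|_\infty\mathrm{TV}(P_\theta,P_{\theta'})$. ∎

## B Proofs in Section 2.3

**Proof of Theorem 2.** We keep the normalization of Section A and split the sample into three parts. Each step is conditional on the success of the earlier ones and fails with probability at most $1/(3n)$. After a failure the output may be arbitrary.

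*Step 1: candidate patterns.* Let $K_0=\lceil C\log(nN)\rceil$ and use $4NK_0$ groups. For each subset of $K_0$ groups, compute the mean vector and assign each coordinate its nearest type. Let $\mathcal L$ consist of these patterns and the null pattern. Then
$$
\log|\mathcal L|\le K_0\log(4eN)+1\le C\log^2M\log n.
$$

By Chernoff's bound, every hub leads at least $K_0$ of these groups, except with probability $Ne^{-K_0}$. By Hoeffding's inequality, the mean of its first $K_0$ groups is within less than $\gamma/2$ of its row in every coordinate, for all hubs, except with probability $2nNe^{-\gamma^2K_0/2}$. Thus $\mathcal L$ contains all true patterns.

*Step 2: a short list.* Consider sets $\mathcal Z\subset\mathcal L$ of size at most $N+1$ that contain the null pattern. For $y\in\mathcal L$ at distance more than $r_0$ from every member of $\mathcal Z$, put
$$
E(y,\mathcal Z)=\bigcap_{z\in\mathcal Z}E(y,z;\emptyset).
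$$
Accept $\mathcal Z$ if all these events have frequency at most $1/(4N)$ in the second part of the sample.

If $\mathcal Z$ is the set of true patterns, (4) shows that each event has probability at most $M^{-4}\le1/(8N)$. If instead a true hub pattern $y$ is more than $r_0$ from every member of $\mathcal Z$, then (3) gives
$$
P_\theta(E(y,\mathcal Z))\ge N^{-1}\big(1-(N+1)M^{-4}\big)\ge1/(2N).
$$
There are at most $|\mathcal L|^{N+2}$ pairs $(y,\mathcal Z)$. With $T_2$ groups, Chernoff's bound limits each error probability to $e^{-cT_2/N}$. Therefore $T_2=CN^2\log^2M\log n$ ensures that some set is accepted, and that every true row is within $r_0$ of every accepted set. Fix an accepted set $\mathcal Z$.

*Step 3: minimum distance.* This step follows the principle of Yatracos (1985). Let $\Theta_1$ be the set of parameters in $\Theta(n,N)$ whose row patterns lie in $\mathcal L$ and are within $r_0$ of $\mathcal Z$. It is compact and contains $\theta$.

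Let $\mathcal F$ be the set of functions bounded by $M^\varepsilon$ that can be described as in Lemma S4, using $\mathcal Z$ and a pattern from $\mathcal L$. Then $\log|\mathcal F|\le C\log^2M\log n$. Let $\bar f$ denote the mean of $f$ in the third part of the sample, and choose
$$
\hat\theta\in\arg\min_{\theta'\in\Theta_1}\ \max_{f\in\mathcal F}|\mathbb E_{\theta'}f-\bar f|.
$$

Let $c$ be the constant of Lemma S4. With $CM^{2+2\varepsilon}\log(2n|\mathcal F|)$ groups, Hoeffding's inequality gives $|\mathbb E_\theta f-\bar f|\le c/(4M)$ for all $f\in\mathcal F$. Then $|\mathbb E_{\hat\theta}f-\mathbb E_\theta f|\le c/(2M)$ for all $f\in\mathcal F$. By Lemma S4, $\hat\theta$ and $\theta$ are not $\delta$-apart.

The three steps use at most $CM^{2+3\varepsilon}\log n$ groups, and $\varepsilon$ is arbitrary. ∎

**Proof of Theorem 3.** We use a standard bracketing argument (cf. Wong and Shen, 1995), applied to the original data. A maximizer exists by compactness.

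For a parameter $\theta'$, round all the numbers $\rho'_i$, $A'_{ij}$ and $1-A'_{ij}$ in the formula for $P_{\theta'}$ up to multiples of $\eta=1/(nNT^2)$. This gives a function $Q\ge P_{\theta'}$ of total mass at most
$$
(1+(N+1)\eta)(1+2\eta)^n\le1+C/T^2.
$$
There are at most $\exp\{CnN\log(nNT)\}$ such functions.

If $\theta'$ and $\theta$ are $\delta$-apart, Cauchy–Schwarz and Theorem 1 give
$$
\sum_G\sqrt{P_\theta(G)Q(G)}\le\sum_G\sqrt{P_\theta(G)P_{\theta'}(G)}+\frac CT\le1-c(\delta/N)^{2+2\varepsilon}+\frac CT.
$$
By Markov's inequality, $\prod_tQ(G^{(t)})\ge\prod_tP_\theta(G^{(t)})$ has probability at most $C\exp\{-cT(\delta/N)^{2+2\varepsilon}\}$. The union bound over $Q$ is at most $1/n$ when $T\ge CnN(N/\delta)^{2+3\varepsilon}\log n$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## C Proofs in Section 3

**Proof of Theorem 4.** Let $\theta_0$ have hubs $1,\dots,N$, each of probability $1/N$, and all ties equal to $t$. For $k=2,\dots,n$, obtain $\theta_k$ by changing the tie between $1$ and $k$ to a fixed value in another band. Make the change in both rows if $k\le N$. These parameters belong to $\Theta(n,N)$, since $\omega\ge3$.

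Let $\mu=\mathrm{Ber}(t)^{\otimes n}$ and $S=|G\cap V_0|$. Then $P_{\theta_0}=\mu S/(Nt)$. At most two rows change, so $|P_{\theta_k}-P_{\theta_0}|\le C\mu\,1(S\ge1)/N$. Therefore
$$
\mathrm{KL}(P_{\theta_k}\|P_{\theta_0})\le\chi^2(P_{\theta_k}\|P_{\theta_0})\le\frac CN\,\mathbb E_\mu\frac{2}{S+1}\le\frac C{N^2}.
$$
By Fano's inequality, every estimator of $k$ has average error probability at least $1-(CT/N^2+\log2)/\log(n-1)$. This is at least $1/2$ under the stated conditions. ∎

**Proof of Theorem 5.** *Part 1.* Name the nodes $o,i_1,\dots,i_m,j_1,\dots,j_m$. All off-diagonal entries equal $p$, with two exceptions:

- row $i_a$ has the value $\pi$ at $i_1,\dots,i_{a-1}$;
- row $j_a$ has the value $\pi$ at $o,j_1,\dots,j_{a-1}$.

Put $\lambda=(p-\pi)/(1-\pi)$, so that $\mathrm{Ber}(p)=\lambda\,\mathrm{Ber}(1)+(1-\lambda)\mathrm{Ber}(\pi)$. Let $Q$ be the product law with all means $p$, and let $Q'$ be the same law with mean $\pi$ at $o$. Apply the identity at $o$, and then successively along each of the two sequences. This gives
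$$
Q=\lambda P_{A_o}+(1-\lambda)Q',
$$
$$
Q=\sum_{a=1}^m\lambda(1-\lambda)^{a-1}P_{A_{i_a}}+(1-\lambda)^mQ_1,\qquad Q'=\sum_{a=1}^m\lambda(1-\lambda)^{a-1}P_{A_{j_a}}+(1-\lambda)^mQ_2,
$$
where $Q_1,Q_2$ are probability laws. Hence
$$
\Big\|P_{A_o}+\sum_a(1-\lambda)^aP_{A_{j_a}}-\sum_a(1-\lambda)^{a-1}P_{A_{i_a}}\Big\|_1\le\frac{2(1-\lambda)^m}{\lambda}. \tag{7}
$$

In the first model, give $o$, $i_a$ and $j_a$ weights proportional to $1$, $1$ and $1+(1-\lambda)^a$. In the second, give them weights proportional to $0$, $1+(1-\lambda)^{a-1}$ and $1$. Both totals lie between $2m$ and $4m+1$, so $H_1$ holds. The unnormalized mixtures differ by the signed measure in (7). Their normalized versions are thus within $C(1-\lambda)^m$ in total variation, while $o$ is a hub in the first model only.

*Part 2.* Let $t$ be an interior point of a wide band, fix a node $o$, and put $m=N-1$. In $\theta$, all $N$ nodes are equally likely hubs and all ties equal $t$. In $\theta'$, the $m$ nodes other than $o$ are equally likely hubs, their mutual ties equal $t$, and $A'_{io}=t+(1-t)/N$. For large $N$, this value lies in the band.

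Let $\mu=\mathrm{Ber}(t)^{\otimes m}$ on $V\setminus\{o\}$, and let $S=|G\setminus\{o\}|$. The two laws agree on groups that do not contain $o$. On groups containing $o$,
$$
P_\theta=\frac{\mu\,(1+S)}N,\qquad P_\theta-P_{\theta'}=\frac\mu N\Big(1-\frac S{mt}\Big).
$$
Splitting according to whether $S\ge mt/2$, we obtain
$$
\chi^2(P_{\theta'}\|P_\theta)=\frac1N\,\mathbb E_\mu\frac{(1-S/(mt))^2}{1+S}\le\frac1N\Big(\frac{2(1-t)}{(mt)^2}+e^{-mt/8}\Big)\le\frac C{N^3}.\qquad∎
$$

## D Proof in Section 4

We use the following result.

**Theorem (De et al., 2016, Theorem 1.1).** *Fix $\mu>0$. Let $f$ be a distribution on at most $k$ points of $\{0,1\}^m$. Suppose each coordinate of each sample from $f$ is flipped independently with probability $(1-\mu)/2$. Then all values of $f$ can be estimated within $\eta$, with high probability, using time and a number of samples polynomial in $k$, $m$ and $1/\eta$.*

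For $z\subset[m]=\{1,\dots,m\}$, let $Q_z$ be the product law on $[m]$ with mean $p$ on $z$ and mean $\pi$ elsewhere. We claim that every real vector $v$ with at most $k$ nonzero entries satisfies
$$
\Big\|\sum_zv_zQ_z\Big\|_1\ge(2km)^{-C}\|v\|_\infty. \tag{8}
$$

Assume $\|v\|_\infty=1$. The left side is at least $|\sum_zv_z|$, so we may assume that this sum is at most $1/2$ in absolute value. Subtract the sum from one nonzero entry of $v$. This at most doubles the left side. The new vector has the form $a(f-f')$, where $a\ge1/2$ and $f,f'$ are distributions with disjoint supports of size at most $k$.

Replace each bit $x$ by a Bernoulli variable with mean $1/2+x/2-(p+\pi)/4$. This turns $Q_z$ into the bit-flip law with $\mu=(p-\pi)/2$. The cited theorem, with $\eta=1/(3k)$, distinguishes $f$ from $f'$ using $(2km)^C$ samples. The corresponding laws of one sample are therefore at total variation distance at least $c(2km)^{-C}$, which proves (8).

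**Proof of Theorem 6.** For a hub $i$, let $\Gamma(i)=\{j\ne i:A_{ij}=p\}$ and $\Gamma[i]=\Gamma(i)\cup\{i\}$. Put $\alpha=(1-\pi)/(p-\pi)>1$ and $\beta=\alpha-1$. Then $\mathrm{Ber}(1)=\alpha\,\mathrm{Ber}(p)-\beta\,\mathrm{Ber}(\pi)$. The law of $G\cap[m]$ is therefore $\sum_z\nu_m(z)Q_z$, where
$$
\nu_m=\rho_0\mathbf 1_{\emptyset}+\sum_{i\in V_0}\rho_i\big(\alpha\mathbf 1_{\Gamma[i]\cap[m]}-\beta\mathbf 1_{\Gamma(i)\cap[m]}\big)
$$
and $\mathbf 1_z$ is the unit mass at the set $z$. A hub $i>m$ contributes the single positive mass $\rho_i$.

For hubs $i,k\le m$, the equality $\Gamma[i]\cap[m]=\Gamma(k)\cap[m]$ is impossible. It would give $i\in\Gamma(k)$, then $k\in\Gamma(i)$ by reciprocity, and finally $k\in\Gamma(k)$.

Consequently, $\nu_m(\Gamma[i]\cap[m])\ge1/N$ for every hub $i\le m$. For a hub $i>m$, either the same bound holds, or $\Gamma[i]\cap[m]=\Gamma(k)\cap[m]$ for some hub $k\le m$. Thus each set appearing in the formula for $\nu_m$ is empty, has mass at least $1/N$, or is obtained by deleting one element from a set of mass at least $1/N$.

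*Estimating the masses.* Suppose we have a list of $k$ sets that contains the support of $\nu_m$. Let $\bar Q$ be the average of their laws, put $f_z=Q_z/\bar Q\in[0,k]$, and let $B_{zz'}=\mathbb E_{\bar Q}f_zf_{z'}$. Then $\mathbb E_\theta f_z=(B\nu_m)_z$. By Cauchy–Schwarz,
$$
v^\top Bv\ge\Big\|\sum_zv_zQ_z\Big\|_1^2,
$$
so (8) bounds the least eigenvalue of $B$ below by an inverse polynomial.

Estimate $\mathbb E_\theta f_z$ from fresh groups and $B$ by simulation, and solve the linear system. By Hoeffding's inequality, polynomial time and sample size give $\|\hat\nu_m-\nu_m\|_1\le c/N$ with probability at least $1-n^{-2}$, for any prescribed small constant $c$.

*Updating the list.* We extend the list one coordinate at a time, as in Dvir et al. (2012), starting from $\{\emptyset,\{1\}\}$. Retain the sets with $\hat\nu_m\ge1/(2N)$, of which there are at most $N+1$. Add the empty set and all one-element deletions of retained sets. The result contains every set appearing in the formula for $\nu_m$. Extending each member with and without $m+1$ gives a list of size $O(nN)$ that contains the support of $\nu_{m+1}$.

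*Reading off the network.* At $m=n$, positive and negative terms cannot meet on a nonempty set. Let $\nu_n^+$ and $\nu_n^-$ be the positive and negative parts, and put $\rho_j=0$ for $j\notin V_0$. Then
$$
\sum_{z\supset\{j,k\}}\Big(\frac{\nu_n^+(z)}\alpha-\frac{\nu_n^-(z)}\beta\Big)=
\begin{cases}
\rho_j,&j=k,\\
\rho_j+\rho_k,&j\ne k\text{ and they are joined by a tie of strength }p,\\
0,&\text{otherwise.}
\end{cases}
$$
Every nonzero value is at least $1/N$. Substituting $\hat\nu_n$ and thresholding at $1/(2N)$ recovers $V_0$ and $A$. A union bound over the $n$ stages completes the proof. ∎
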